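# Sets with Prescribed Second Order Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order optimality conditions of Cambini and Martein use tangent sets projected on the gradient of the objective. The feasible set enters them through one function of the gradient and the direction, its curvature term. We determine which functions occur. For one fixed direction we do so for arbitrary sets, with the two unprojected tangent sets prescribed as well, and for convex bodies. For all directions at once we do so for semialgebraic sets and, at normal gradients, for semialgebraic convex bodies. An example in $\mathbb R^7$ shows that the natural extension to all directions and arbitrary sets is false. A convex example in $\mathbb R^4$ shows that continuous inequalities on closed sets independent of the gradient cannot replace the projected conditions.

**Key words.** Second order conditions, tangent sets, second subderivative, semialgebraic sets.

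## 1 Introduction

Penot [10] and Cambini, Martein and Vlach [5] obtained second order optimality conditions on an arbitrary set from two tangent sets which do not depend on the objective. These sets are still in use [9]. Cambini and Martein [4] sharpened the conditions by projecting on the gradient before taking limits, and gave two curves on which this makes a difference. In current language, their conditions evaluate the second subderivative of an indicator function [11]. Its comparison with the unprojected sets is known through an inequality [1], through classes of sets where equality holds [8], and through isolated examples.

We ask how far the refinement in [4] can be taken. Does its curvature term obey further laws, by which it could be simplified or recovered from the older sets? Can its dependence on the gradient be removed?

We answer the first question by listing elementary properties of the curvature term and constructing a set for every function which has them. This is done for one direction (Theorem 3, and Theorem 6 for convex bodies) and, in the semialgebraic case, for all directions (Theorems 4 and 7). Without the semialgebraic assumption a further law does appear (Theorem 5). Theorem 8 answers the second question negatively for a wide class of tests.

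The closest results of this inverse kind known to us are the construction of algebraic sets with a prescribed first order tangent cone [7], and the study of the admissible Hessians at one fixed gradient by rank one supports [6]. To our knowledge, the possible dependence on the gradient has not been described before.

## 2 Statement of the problem

We study the maximization of $f$ over $S\subset\mathbb R^n$ near the point $0\in S$, where $f$ is twice differentiable. Put $p=f'(0)$ and $H=f''(0)$.

The unit sphere is $\Sigma$, and $\hat x=x/|x|$. The hyperplane $d^\perp$ includes the origin. We write $\sigma_W(p)=\sup_{w\in W}p\cdot w$, with $\sup\emptyset=-\infty$, and $S'(0)$ for the Bouligand tangent cone. For $d\in\Sigma$, a *$d$-sequence* is a sequence $x_k\in S\setminus\{0\}$ with $x_k\to0$ and $\hat x_k\to d$. The unit vectors of $S'(0)\cap p^\perp$ are called *critical*.

**Definition 1** ([5], [4])

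Let $i\in\{0,2\}$. Consider $d$-sequences $x_k$ and numbers $\alpha_k,\beta_k\to+\infty$ with $\alpha_kx_k\to d$ and $\beta_k/\alpha_k\to i$. The set $T_i''(d)$ consists of the limits of the vectors $\beta_k(\alpha_kx_k-d)$. For $p\ne0$, the set $T_i^*(d)$ consists of the limits of their orthogonal projections on the line $\mathbb Rp$.

We set $W_S(d)=T_2''(d)\cap d^\perp$ and $A_S(d)=T_0''(d)\cap d^\perp\cap\Sigma$; both sets are closed. In the two known results which follow, $p\neq0$ and $p\cdot d\le0$ on $S'(0)$.

**Theorem 1** ([5])

If $0$ is a local maximizer, then for every critical $d$:

(a) $p\cdot w+d'Hd\le0$ for $w\in W_S(d)$;

(b) $p\cdot a\le0$ for $a\in A_S(d)$.

Conversely, if all these inequalities hold strictly, then $0$ is a local maximizer.

**Theorem 2** ([4, Theorems 3 and 4])

The same holds with $T_2^*(d)$ and $T_0^*(d)\setminus\{0\}$ in place of $W_S(d)$ and $A_S(d)$.

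**Definition 2**

The *curvature term* of $S$ is the function on $\mathbb R^n\times\Sigma$ given by
$$\kappa_S(p,d)=\inf_{\delta>0}\ \sup\Big\{\frac{2p\cdot x}{|x|^2}:\ x\in S,\ 0<|x|<\delta,\ |\hat x-d|<\delta\Big\}.\tag{1}$$

A point with $t=x\cdot d>0$ can be written uniquely as $x=td+\frac12t^2y$ with $y\in d^\perp$. In these coordinates, the $d$-sequences are the feasible sequences with $t_k(1+|y_k|)\to0$, up to finitely many terms.

**Lemma 1**

Let $d\in\Sigma\cap S'(0)$ and $p\in d^\perp$, and let $x_k$ range over the $d$-sequences.

(a) $W_S(d)$ is the set of limits of $y_k$, and $A_S(d)$ is the set of limits of $\hat y_k$ with $|y_k|\to\infty$.

(b) $\kappa_S(p,d)$ is the largest limit of $p\cdot y_k$ in $[-\infty,+\infty]$.

(c) Let $p\ne0$. If $p\cdot w>0$ for some $w\in T_0^*(d)$, then $\kappa_S(p,d)=+\infty$. Otherwise $\kappa_S(p,d)$ is the maximum of $p\cdot w$ on $T_2^*(d)$, or $-\infty$ if this set is empty.

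*Proof.* Along a $d$-sequence, $2p\cdot x_k/|x_k|^2=(1+o(1))\,p\cdot y_k$. A diagonal choice in (1) gives (b).

If $\alpha_kx_k\to d$, the component of $\beta_k(\alpha_kx_k-d)$ in $d^\perp$ is $(1+o(1))\frac{\beta_k}{2\alpha_k}y_k$. Conversely, given a $d$-sequence, the choice $\alpha_k=1/t_k$ removes the component along $d$. We may then take $\beta_k=2\alpha_k$, or $\beta_k=2\alpha_k/|y_k|$ if $|y_k|\to\infty$, or $\beta_k=2\alpha_k/(p\cdot y_k)$ if $p\cdot y_k\to+\infty$.

This proves (a). It also shows that the values of $p$ on $T_2^*(d)$ are the finite limits of $p\cdot y_k$, and that $p$ takes a positive value on $T_0^*(d)$ exactly when $+\infty$ is such a limit. So (c) follows from (b). ♦

By Lemma 1, the necessary condition of Theorem 2, including its first order part, reads
$$\kappa_S(p,d)+d'Hd\le0\quad\text{for all }d\in\Sigma,\tag{2}$$
and the sufficient condition is (2) with strict inequalities. Thus $\kappa_S$ is all that Theorem 2 uses about $S$. The number $-\kappa_S(p,d)$ is the second subderivative of the indicator function of $S$ at $0$ for $p$, evaluated at $d$ [11, Chapter 13]. Replacing $S$ by its closure changes none of $\kappa_S$, $W_S$, $A_S$.

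For a function $h$ from a vector space to $[-\infty,+\infty]$, let $C(h)=\{(p,c):c\in\mathbb R,\ h(p)<c\}$. We call $h$ *sublinear* if $h(0)=0$ and $C(h)$ is stable under sums and positive multiples. We call it *admissible* if, in addition, $C(h)$ is an $F_\sigma$ set. Lower semicontinuity is not required.

**Lemma 2**

For every $S$ the following hold.

i) Each function $\kappa_S(p,\cdot)$ is upper semicontinuous.

ii) If $d\notin S'(0)$, then $\kappa_S(\cdot,d)\equiv-\infty$. Otherwise $\kappa_S(\cdot,d)$ is sublinear and equals $-\infty$ where $p\cdot d<0$.

iii) The set $\{(p,d,c):\kappa_S(p,d)<c\}$ is $F_\sigma$.

*Proof.* Properties i) and ii) are immediate from (1). Let $s_m(p,d)$ be the supremum in (1) for $\delta=1/m$. It is lower semicontinuous, and the set in iii) is the union of the closed sets $\{s_m(p,d)\le c-1/m\}$. ♦

Our problem is the converse of Lemma 2.

## 3 Sets with a prescribed curvature term

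The constructions use the following form of the separation theorem.

**Lemma 3**

Let $V$ be a Euclidean space. Let $C\subset V\times\mathbb R$ be stable under sums and positive multiples, with $(0,1)\in C$ and $(0,0)\notin C$. If $K\subset C$ is compact and $(q,b)\notin C\cup\{(0,0)\}$, then there is $z\in V$ with
$$q\cdot z\ge b,\qquad p\cdot z\le c\quad\text{for all }(p,c)\in K.$$

*Proof.* The convex hull of $K\cup\{(0,1)\}$ is compact and lies in $C$, so it generates a closed convex cone $L\subset C\cup\{(0,0)\}$. Neither $(0,-1)$ nor $(q,b)$ belongs to $L$. Separating these points from $L$ gives $(z_0,\lambda_0)$ and $(z_1,\lambda_1)$ such that $p\cdot z_i\le\lambda_ic$ on $L$, $\lambda_0>0$ and $q\cdot z_1>\lambda_1b$. Since $(0,1)\in L$, we have $\lambda_1\ge0$. Take $z=(z_1+\theta z_0)/(\lambda_1+\theta\lambda_0)$ with $\theta>0$ small. ♦

In particular, the lemma applies to $C=C(h)$ when $h$ is sublinear and $h(q)>b$.

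Our first theorem lists all the relations between the data of Theorem 1 and the curvature term in a given direction.

**Theorem 3**

Let $d\in\Sigma$. Let $W\subset d^\perp$ and $A\subset d^\perp\cap\Sigma$ be closed, and let $h:d^\perp\to[-\infty,+\infty]$. There is a set $S$ with $d\in S'(0)$ and
$$W_S(d)=W,\qquad A_S(d)=A,\qquad \kappa_S(\cdot,d)=h\ \text{ on }d^\perp$$
if and only if the following conditions hold:

i) $h$ is admissible;

ii) $A$ contains every limit of $\hat w_k$ with $w_k\in W$, $|w_k|\to\infty$;

iii) $h\ge\sigma_W$, and $h(p)=+\infty$ if $p\cdot a>0$ for some $a\in A$;

iv) $h(p)=\sigma_W(p)$ if $p\cdot a<0$ for all $a\in A$.

The set $S$ can be taken compact.

*Proof. Necessity.* Condition i) follows from Lemma 2, and iii) from Lemma 1. For ii), choose feasible points with $|y_k-w_k|\le1$ and $t_k(1+|y_k|)\le1/k$. Under the assumption of iv), every $d$-sequence has a subsequence along which either $y_k$ converges to a point of $W$, or $p\cdot y_k\to-\infty$. This gives iv).

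*Sufficiency.* Write $C(h)$ as an increasing union of compact sets $K_j$, $j\ge1$, and put
$$Z_j=\{z\in d^\perp:\ p\cdot z\le c\ \text{ for all }(p,c)\in K_j\},$$
$$Y_j=W\cup\{z+\tau a:\ z\in Z_j,\ a\in A,\ \tau\ge j(1+|z|)\}.$$
Lemma 3 with $(q,b)=(0,-1)$ gives $Z_j\ne\emptyset$. If $A=\emptyset$, then iv) at $p=0$ gives $W\ne\emptyset$. Hence $Y_j\neq\emptyset$ in all cases. Let $S$ be the closure of the bounded set
$$S_0=\Big\{td+\tfrac12t^2y:\ j\ge1,\ y\in Y_j,\ t=\frac1{j(1+|y|)}\Big\}.$$
A sequence in $S_0$ is a $d$-sequence exactly when its indices $j$ tend to infinity. So $0\in S$ and $d\in S'(0)$, and the limits in Lemma 1 are taken over $y_k\in Y_{j_k}$ with $j_k\to\infty$.

A point $y=z+\tau a$ as in the definition of $Y_j$ satisfies $|y|\ge j$ and $|\hat y-a|\le2|z|/\tau\le2/j$. Therefore $W_S(d)=W$ and, by ii), $A_S(d)=A$.

Let $h(p)<c$. By iii), $p\cdot w<c$ on $W$ and $p\cdot a\le0$ on $A$. For large $j$ we have $(p,c)\in K_j$, and then $p\cdot y\le c$ on $Y_j$. Thus $\kappa_S(p,d)\le c$.

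Let $h(q)>b$. If $q\cdot a<0$ for all $a\in A$, then iv) gives $w\in W$ with $q\cdot w>b$. Otherwise fix $a\in A$ with $q\cdot a\ge0$. Lemma 3 gives $z\in Z_j$ with $q\cdot z\ge b$, and then $q\cdot(z+\tau a)\ge b$. In both cases every $Y_j$ contains a point with $q\cdot y\ge b$. Thus $\kappa_S(q,d)\ge b$. ♦

**Remark 1**

Conditions iii) and iv) are the facts behind Theorem 1; for $h\ge\sigma_W$ see also [1, Proposition 2.18]. The new part is the sufficiency. On the cone where $\max_{a\in A}p\cdot a=0$, the sets $W$ and $A$ impose nothing on the curvature term beyond $h\ge\sigma_W$ and the admissibility of $h$ as a whole.

Every admissible $h$ occurs. Indeed, take $W=\{w\in d^\perp:p\cdot w\le h(p)\text{ for all }p\}$, and let $A$ consist of the unit vectors in the polar cone of $\{h<+\infty\}$. Then ii) and iii) are clear, and iv) holds because a convex function agrees with its closure in the interior of its domain.

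We now prescribe all directions at once. We use the Tarski–Seidenberg theorem [3] freely: a set defined from semialgebraic sets by a first order formula is semialgebraic. In particular, $\kappa_S$ is semialgebraic when $S$ is. The next lemma collects two standard facts.

**Lemma 4**

(a) A semialgebraic set $E$ is the union of a semialgebraic family of compact sets $E_\varepsilon$, $0<\varepsilon\le1$, which grow as $\varepsilon$ decreases, with $E_\varepsilon$ contained in the ball of radius $1/\varepsilon$.

(b) If $m:Z\times(0,1]\to[0,+\infty)$ is semialgebraic, there is an integer $M\ge1$ such that, for each $\zeta\in Z$, we have $m(\zeta,\varepsilon)\le\varepsilon^{-M}$ for all sufficiently small $\varepsilon$.

*Proof.* (a) The set $E$ is a finite union of locally closed semialgebraic sets $B$. For each of them take $\{x\in\overline B:|x|\le1/\varepsilon,\ \operatorname{dist}(x,\overline B\setminus B)\ge\varepsilon\}$.

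(b) Describe the graph of $m$ by sign conditions on polynomials whose degrees have sum $\ell$. For fixed $\zeta$, the graph of $m(\zeta,\cdot)$ has no interior points. So it lies in the zero set of the product of those polynomials which do not become identically zero at $\zeta$. This product has degree at most $\ell$, and Cauchy's bound for its roots gives $m(\zeta,\varepsilon)=O(\varepsilon^{-\ell})$. Take $M=\ell+1$. ♦

**Theorem 4**

A function $h:\mathbb R^n\times\Sigma\to[-\infty,+\infty]$ is the curvature term of a compact semialgebraic set if and only if it is semialgebraic and the following conditions hold:

i) each $h(p,\cdot)$ is upper semicontinuous;

ii) each $h(\cdot,d)$ either is identically $-\infty$, or is sublinear and equals $-\infty$ where $p\cdot d<0$.

*Proof.* Necessity follows from Lemma 2. For sufficiency, apply Lemma 4(a) to
$$E=\{(p,c,e,r):\ e\in\Sigma,\ r>0,\ h(p,d)<c\text{ for all }d\in\Sigma\text{ with }|d-e|\le2r\}.$$
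Intersecting with $\{r\ge\varepsilon\}$, we may assume that $r\ge\varepsilon$ on $E_\varepsilon$. The set
$$K(d,\varepsilon)=\{(p,c):\ (p,c,e,r)\in E_\varepsilon\text{ for some }e,r\text{ with }|d-e|\le2r\}$$
is a compact subset of $C(h(\cdot,d))$. Whenever $h(q,d)>b$, Lemma 3 gives $z$ with
$$q\cdot z\ge b,\qquad p\cdot z\le c\quad\text{on }K(d,\varepsilon).\tag{3}$$
The least norm of such a $z$ is a semialgebraic function of $(q,b,d)$ and $\varepsilon$. Let $M$ be its exponent from Lemma 4(b), and put $\varepsilon(t)=t^{1/(M+1)}$.

Let $S_0$ consist of $0$ and of the points $x$ with $0<|x|\le1$ such that
$$2p\cdot x\le c|x|^2\quad\text{for all }(p,c,e,r)\in E_{\varepsilon(|x|)}\text{ with }|\hat x-e|\le r.$$
Its closure $S$ is compact and semialgebraic.

If $h(p,d)<c$, then i) gives $r$ with $(p,c,d,r)\in E$. This point lies in $E_\varepsilon$ for all small $\varepsilon$, so $\kappa_S(p,d)\le c$.

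Now let $h(q,d)>b$. By ii), $q\cdot d\ge0$. Also $p\cdot d\le0$ whenever $(p,c)\in C(h(\cdot,d))$; otherwise $(-p,-c)$, and hence $(0,0)$, would lie in this set.

For small $t$, put $\varepsilon=\varepsilon(t)$ and choose $z$ satisfying (3) with $|z|\le\varepsilon^{-M}=\varepsilon/t$. Choose $\tau>0$ with $|z+\tau d|=2/t$, and set $x=\frac12t^2(z+\tau d)$. Then $|x|=t$ and, since $|\tau-2/t|\le|z|$,
$$|\hat x-d|\le t|z|\le\varepsilon.$$
If $(p,c,e,r)\in E_\varepsilon$ and $|\hat x-e|\le r$, then $|d-e|\le2r$. Hence $(p,c)\in K(d,\varepsilon)$ and
$$2p\cdot x/|x|^2=p\cdot z+\tau\,p\cdot d\le c.$$
Thus $x\in S_0$. In the same way $2q\cdot x/|x|^2\ge b$. Letting $t\to0$ gives $\kappa_S(q,d)\ge b$. ♦

Theorems 3 and 4 suggest that the three properties in Lemma 2 characterize the curvature terms of arbitrary sets. This is false. Our example uses a thin $F_\sigma$ group; it is akin in spirit to Biró's examples of subgroups of the circle which are not the convergence set of a sequence of characters [2].

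**Theorem 5**

Let $d$ be a unit vector of $\mathbb R^7$. There is a convex $F_\sigma$ cone $\Gamma\subset d^\perp$, containing $0$, with the following property. If $S'(0)=\mathbb R_+d$ and $\kappa_S(p,d)\le0$ for all $p\in\Gamma$, then $\kappa_S(q,d)<+\infty$ for some $q\in d^\perp\setminus\Gamma$.

*Proof.* Identify $d^\perp$ with the symmetric $3\times3$ matrices. For $j\ge1$, let $D_j=\{-2^j,\dots,2^j\}^3\subset\mathbb Z^3$, and let $\Omega_j$ be the compact space of sequences in $D_j$. With $\eta_i=2^{-5^i}$, define
$$g(\omega)=\sum_{i\ge1}\eta_i\omega_i\in\mathbb R^3,\qquad \pi(\omega)=g(\omega)g(\omega)'.$$
Let $K_j$ be the set of sums of $j$ terms $\lambda\pi(\omega)$ with $0\le\lambda\le j$ and $\omega\in\Omega_j$. These sets are compact and increasing, and their union $\Gamma$ is a convex cone.

On $\Omega_j^2$ put $\Phi_j(\alpha,\beta)=2^{-j}(\pi(\alpha)+\pi(\beta))$. The parallelogram law gives
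$$\Phi_{j+1}(\alpha+\beta,\alpha-\beta)=\Phi_j(\alpha,\beta).\tag{4}$$
Call the pair $(\alpha,\beta)$ *independent* if $g(\alpha)$ and $g(\beta)$ are linearly independent.

*Step 1.* Suppose that $2^{j+1}+1>|D_m|$, that $(\alpha,\beta)\in\Omega_j^2$ is independent, and that every element of $D_j^2$ occurs infinitely often as $(\alpha_i,\beta_i)$. We claim that $\Phi_j(\alpha,\beta)\notin K_m$.

Put $a=g(\alpha)$, $b=g(\beta)$ and $\nu=a\times b$. The nonzero matrix $\Phi_j(\alpha,\beta)$ annihilates $\nu$. If it lies in $K_m$, there is therefore $\gamma\in\Omega_m$ such that $c=g(\gamma)$ is nonzero and orthogonal to $\nu$. Write $c=\lambda a+\mu b$, with $(\lambda,\mu)\ne(0,0)$.

Let $\Delta_i$ be the determinant of the partial sums of $a,b,c$ up to the index $i-1$. Expansion around $\det(a,b,c)=0$ yields
$$\Delta_i=-\eta_i\big[\nu\cdot(\gamma_i-\lambda\alpha_i-\mu\beta_i)+o(1)\big].$$
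Now $\Delta_i$ is an integer multiple of $\eta_{i-1}^3$, while $\eta_i=\eta_{i-1}^5$. So $\Delta_i=0$ for large $i$. The scalar product in the bracket takes finitely many values, and hence
$$\nu\cdot\gamma_i=\lambda\,\nu\cdot\alpha_i+\mu\,\nu\cdot\beta_i\quad\text{for all large }i.$$
The right side takes at least $2^{j+1}+1$ values infinitely often, and the left side takes at most $|D_m|$ values. This contradiction proves the claim.

*Step 2.* Let $S$ be as in the statement. For $p\in d^\perp$ put
$$\varphi_k(p)=\sup\big(\{0\}\cup\{2p\cdot x/|x|^2:\ x\in S,\ 2^{-k-1}\le|x|\le2^{-k}\}\big),\qquad\varphi=\sup_{k\ge1}\varphi_k.$$
Each $\varphi_k$ is finite, sublinear and continuous. Since $d$ is the only unit tangent vector,
$$\limsup_k\varphi_k(p)=\max\{0,\kappa_S(p,d)\}.$$
In particular $\varphi_k\to0$ on $\Gamma$.

The closed sets $\{\omega\in\Omega_j:\varphi_k(\pi(\omega))\le1\text{ for all }k\ge l\}$, $l\geq1$, thus cover $\Omega_j$. By Baire's theorem, the union $G_j$ of their interiors is dense. On $G_j^2$, sublinearity shows that $\psi_j=\max\{1,\varphi\circ\Phi_j\}$ is locally the maximum of finitely many continuous functions. So $\psi_j$ is finite and continuous there.

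Fix an independent pair in $G_1^2$, and a number $R$ larger than the value of $\psi_1$ at this pair. For an open set $U\subset d^\perp$, consider the open set
$$O_j(U)=\{(\alpha,\beta)\in G_j^2\text{ independent}:\ \Phi_j(\alpha,\beta)\in U,\ \psi_j(\alpha,\beta)<R\}.$$
The two maps $(\alpha,\beta)\mapsto\alpha\pm\beta$ from $\Omega_j^2$ to $\Omega_{j+1}$ are continuous. They are also open, because $D_j\pm D_j=D_{j+1}$. Hence a nonempty $O_j(U)$ contains a pair with both $\alpha+\beta$ and $\alpha-\beta$ in $G_{j+1}$. By (4), $O_{j+1}(U)$ is then nonempty.

*Step 3.* Call $U$ *good* if $O_j(U)\ne\emptyset$ for some $j$, and so for all large $j$. The set $U_0=d^\perp$ is good.

Given a good set $U_{m-1}$, take $j$ large and choose a pair in $O_j(U_{m-1})$ as in Step 1. This is possible because the condition on the digits defines a dense set. Its image under $\Phi_j$ is the centre of a good open ball $U_m$, of radius at most $1/m$, with $\overline{U_m}\subset U_{m-1}\setminus K_m$.

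The balls $U_m$ shrink to a point $q\notin\Gamma$, and $\varphi<R$ at their centres. Since $\varphi$ is lower semicontinuous, $\kappa_S(q,d)\le\varphi(q)\le R$. ♦

**Remark 2**

Let $h(\cdot,e)\equiv-\infty$ for $e\ne d$. Let $h(p,d)$ be $-\infty$ if $p\cdot d<0$, zero if $p\in\Gamma$, and $+\infty$ otherwise. This function satisfies i) and ii) of Theorem 4, and its strict epigraph is $F_\sigma$. By Theorem 5 it is not the curvature term of any set. By Remark 1, the restriction of $h(\cdot,d)$ to $d^\perp$ does occur, but only for sets with further tangent directions.

## 4 Particular cases: convex sets

For convex sets, the condition involving $T_0^*$ can be dropped [4, Theorem 5]. We now determine what remains possible. A *convex body* is a compact convex set with interior points. Its normal cone $N$ at $0$ is closed and pointed, and its tangent cone is the polar cone $N^\circ$. We write $s_+=\max\{s,0\}$.

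**Theorem 6**

Let $d\in\Sigma$ and $h:d^\perp\to[-\infty,+\infty]$. There is a convex body $S$ with $d\in S'(0)$ and $\kappa_S(\cdot,d)=h$ on $d^\perp$ if and only if the following conditions hold:

i) $h$ is admissible;

ii) the cone $D=\{h<+\infty\}$ is closed and pointed, and $h\le0$ on $D$.

*Proof. Necessity.* Lemma 2 gives i), and clearly $\kappa_S(p,d)\le0$ for $p\in N$. Let $p\in d^\perp\setminus N$. Take $\bar x\in S$ with $p\cdot\bar x>0$ and a $d$-sequence $x_k$. Put $\delta_k=(|x_k|+|p\cdot\hat x_k|)^{1/2}$ and $\lambda_k=\delta_k|x_k|$. The points $\tilde x_k=(1-\lambda_k)x_k+\lambda_k\bar x$ eventually form a $d$-sequence with $|\tilde x_k|/|x_k|\to1$, and for large $k$
$$\frac{p\cdot\tilde x_k}{|x_k|^2}\ge\frac{p\cdot\bar x-\delta_k}{\delta_k}\longrightarrow+\infty.$$
Hence $D=N\cap d^\perp$, which gives ii).

*Sufficiency.* Write $C(h)\cap\{c\le0\}$ as an increasing union of compact sets, and add $(D\cap\Sigma)\times\{0\}$ to each of them. Call the resulting sets $K_j$. Let $S$ consist of the points $td+u$ of the closed unit ball, with $u\in d^\perp$, such that
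$$2p\cdot u\le c\,(t-j|u|)_+^2\quad\text{for all }j\ge1\text{ and }(p,c)\in K_j.\tag{5}$$
Since $c\le0$, this set is convex and compact. It contains all small points with $t\le0$ and $u$ in the polar of $D$ within $d^\perp$, so it is a body. Along a $d$-sequence, $(t-j|u|)/|td+u|\to1$ for each $j$. Hence (5) gives $\kappa_S(\cdot,d)\le h$.

Let $h(q)>b$. Since $D$ is pointed, Lemma 3 applies to
$$C=\{(p,c):p\ne0,\ h(p)\le c\}\cup(\{0\}\times(0,+\infty)).$$
It gives $y_j\in d^\perp$ with $q\cdot y_j\ge b$ and $p\cdot y_j\le c$ on $K_j$. We consider points $x_j=t_jd+\frac12t_j^2y_j$.

If $h$ vanishes on $D$, every $c$ in (5) is zero, and we take $t_j=1/(j(1+|y_j|))$. Otherwise some fixed $(p,c)$ with $c<0$ lies in $K_j$ for all large $j$, so $|y_j|$ stays away from zero. We then take $t_j=2/(j|y_j|)$. For indices $i\ge j$ the right side of (5) vanishes at $x_j$, and the left side is nonpositive. For $i<j$ and $(p,c)\in K_i$, the left side is at most $ct_j^2$, which is at most the right side.

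In both cases the $x_j$ eventually form a $d$-sequence in $S$, so $\kappa_S(q,d)\ge b$. The choice $(q,b)=(0,-1)$ also shows that $d\in S'(0)$. ♦

We turn to all directions at once. Only the gradients $p\in N$ satisfy the first order condition. For $p\in N\setminus\{0\}$ and $d\in\mathbb R^n$ put
$$Q_S(p,d)=\liminf_{t\downarrow0,\ u\to d,\ tu\in S}\ \frac{-2p\cdot u}{t},$$
with the value $+\infty$ if $d\notin S'(0)$. Then $Q_S(p,d)=-\kappa_S(p,d)$ for $d\in\Sigma$.

**Theorem 7**

Let $N\ne\{0\}$ be a closed, pointed, convex, semialgebraic cone, and let $Q:(N\setminus\{0\})\times\mathbb R^n\to[0,+\infty]$. There is a semialgebraic convex body $S$ with normal cone $N$ at $0$ and $Q_S=Q$ if and only if $Q$ is semialgebraic and the following conditions hold:

i) each $Q(p,\cdot)$ is convex, lower semicontinuous and positively homogeneous of degree two, vanishes at $0$, and is $+\infty$ outside $N^\circ\cap p^\perp$;

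ii) each $Q(\cdot,d)$ is positively homogeneous and superadditive.

*Proof. Necessity.* Only the convexity in i) needs an argument. If $Q_S(p,d)<c$ and $\delta>0$, the set
$$\{t>0:\ tu\in S\text{ and }-2p\cdot u<ct\text{ for some }u\text{ with }|u-d|<\delta\}$$
is semialgebraic and accumulates at $0$. So it contains an interval $(0,t_0)$. Two directions can thus be approached with the same values of $t$, and convex combinations give the result.

*Sufficiency.* Fix $e\in\operatorname{int}N^\circ$. The set $B=\{p\in N:p\cdot e=-1\}$ is a compact base of $N$, and by homogeneity it suffices to treat $p\in B$. Put
$$E=\{(p,v)\in B\times\mathbb R^n:\ (v\cdot d)_+^2\le Q(p,d)\text{ for all }d\}.$$
By i), $\sqrt{Q(p,\cdot)}$ is the gauge of a closed convex set containing $0$. It is therefore the support function of the polar set, that is,
$$Q(p,d)=\sup\{(v\cdot d)_+^2:(p,v)\in E\}.\tag{6}$$
Take the sets $E_\varepsilon$ of Lemma 4(a) and add $B\times\{0\}$ to each. We still have $|v|\le1/\varepsilon$ on $E_\varepsilon$.

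Let $q\in B$ and $Q(q,d)<b<+\infty$. By ii) and the pointedness of $N$, Lemma 3 applies to
$$C=\{(p,c):p\in N\setminus\{0\},\ c\ge-Q(p,d)\}\cup(\{0\}\times(0,+\infty))$$
and to the point $(q,-b)$. It gives $z$ with
$$q\cdot z\ge-b,\qquad p\cdot z\le-(v\cdot d)_+^2\quad\text{for all }(p,v)\in E_\varepsilon.\tag{7}$$
Let $M$ be the exponent of Lemma 4(b) for the least norm of such a $z$, with parameters $(q,b,d)$. Put $\theta=1/(2M+6)$ and
$$S=\{x:\ |x|\le1,\ \ 2p\cdot x+2s\,v\cdot x\le s^2\ \text{ for all }s\in(0,1],\ (p,v)\in E_{s^\theta}\}.\tag{8}$$
This set is compact, convex and semialgebraic, and it contains $0$. In (8) we always have $s|v|\le s^{1-\theta}$.

*The normal cone.* Taking $v=0$ and $s\to0$ gives $S\subset N^\circ$. Let $u\in\operatorname{int}N^\circ$, so that $\max_{p\in B}p\cdot u<0$. There is $s_0>0$ such that the left side of the inequality in (8) at $x=tu$, $t>0$, is negative for $s\le s_0$. For $s>s_0$ it is at most $2t|u|$. Hence $tu\in S$ for small $t$. So $S$ is a body with normal cone $N$.

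*The inequality $Q_S\ge Q$.* Fix $(p,v)\in E$ and let $x\in S$ be small. If $v\cdot x>0$, we may use $s=v\cdot x$ in (8); otherwise we use $x\in N^\circ$. In both cases $-2p\cdot x\ge(v\cdot x)_+^2$. Now apply (6).

*The inequality $Q_S\le Q$.* Let $q\in B$, $Q(q,d)<b<+\infty$ and $\gamma>0$. By i), $d\in N^\circ$ and $q\cdot d=0$. For small $t$ put $\varepsilon=t^{2\theta}$, so that $t=\varepsilon^{M+3}$. Choose $z$ satisfying (7) with $|z|\le\varepsilon^{-M}$, and set
$$u=d+\tfrac t2(z+\gamma e),\qquad x=tu.$$
Then $|u-d|=O(\varepsilon^3)$. Uniformly for $(p,v)\in E_\varepsilon$ we obtain
$$2p\cdot x\le-t^2\big((v\cdot d)_+^2+\gamma\big),\qquad (v\cdot x)_+^2\le t^2\big((v\cdot d)_+^2+O(\varepsilon)\big).\tag{9}$$

If $s\ge t^2$, then $E_{s^\theta}\subset E_\varepsilon$. Since $2s\,v\cdot x-s^2\le(v\cdot x)_+^2$, the inequalities in (8) follow from (9) for small $t$.

If $s<t^2$, then (9) applied to $(p,0)$ gives $2p\cdot x\le-\gamma t^2$, while $2s\,v\cdot x=O(t^{3-2\theta})=o(t^2)$ uniformly. So these inequalities hold too.

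Thus $x\in S$ for small $t$. Finally, $u\to d$ and $-2q\cdot u/t\le b+\gamma$, whence $Q_S(q,d)\le b+\gamma$. ♦

**Example 1**

In $\mathbb R^4$, let $N$ be the convex cone generated by the vectors $p_\xi=(0,-1,\xi)$, where $\xi$ runs over the unit circle of $\mathbb R^2$. Let $\rho$ be any semialgebraic function from this circle to $[0,+\infty]$, and let $e_1=(1,0,0,0)$. Put $Q(p,0)=0$ and
$$Q(\lambda p_\xi,te_1)=\lambda t^2\rho(\xi)\quad\text{for }\lambda,t>0,$$
and let $Q=+\infty$ in all other cases. Condition i) of Theorem 7 is clear. Condition ii) holds because the sum of two nonproportional vectors of $N$ lies in its relative interior.

We obtain a convex body $S_\rho$. On it, $0$ is a local maximizer of $p_\xi\cdot x+\frac\mu2|x|^2$ if $\mu<\rho(\xi)$, and is not one if $\mu>\rho(\xi)$.

Yet the sets used in Theorem 1 are the same for all $\rho$. For a convex set, $T_0''(d)$ is the tangent cone to $S'(0)$ at $d$ [9, Section 2.1]. The set $T_2''(d)$ is the whole space when $d\in\operatorname{int}N^\circ$. For a unit boundary direction $d$, there is $p\in N\cap d^\perp$, $p\neq0$, with $Q(p,d)=+\infty$. Then $T_2''(d)$ is empty, since any $w$ in it would give $Q(p,d)\le-p\cdot w$.

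One may still hope that other sets, independent of the gradient, could do the work of $T_2^*$ and $T_0^*$.

**Definition 3**

A *test with fixed sets* for $S$ assigns to every unit tangent vector $d$ a $\sigma$-compact metric space $X_d$ and an $F_\sigma$ set $R_d$ of triples $(w,p,H)$ with $w\in X_d$. A pair $(p,H)$ *passes* if $p\cdot d\le0$ on $S'(0)$ and there are no critical $d$ and $w\in X_d$ with $(w,p,H)\in R_d$. The test is *necessary* if $(f'(0),f''(0))$ passes for every quadratic $f$ having a local maximum over $S$ at $0$.

This covers the necessary condition of Theorem 1. It also covers any countable list of closed subsets of Euclidean spaces attached to $d$, each tested by a finite Boolean combination of inequalities between continuous functions of $(w,p,H)$. No regularity in $d$ is required.

**Theorem 8**

For each rational $r\in[0,1]$, with denominator $b$ in lowest terms, put
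$$x_r=(b^{-4},\ b^{-5},\ rb^{-5},\ r^2b^{-5}+b^{-9}).$$
Let $S\subset\mathbb R^4$ be the convex hull of these points and $0$, and let $p_u=(0,-u^2,2u,-1)$ for $u\in[0,1]$. Then $S$ is compact, and:

i) if $u$ is rational, $0$ is a local maximizer of every twice differentiable $f$ with $f'(0)=p_u$;

ii) if $u$ is irrational, $0$ is not a local maximizer of $p_u\cdot x+\mu|x|^2$ for any $\mu>0$;

iii) for every necessary test with fixed sets, there is an irrational $u$ such that $(p_u,mI)$ passes for all positive integers $m$.

*Proof.* The points $x_r$ form a sequence tending to $0$, so $S$ is compact. We have
$$b^{-8}\le|x_r|^2\le7b^{-8},\qquad -p_u\cdot x_r=b^{-8}\big(b^3(u-r)^2+b^{-1}\big)>0.\tag{10}$$

i) If $u$ has denominator $b_0$, then $b^3(u-r)^2\ge b/b_0^2$ for $r\ne u$. Fix $\Lambda>0$. By (10), the ball $\{x:-p_u\cdot x\ge\Lambda|x|^2\}$ contains $0$ and all but finitely many $x_r$. The remaining points lie in a convex cone $\{x:-p_u\cdot x\ge\delta|x|\}$ with $\delta>0$.

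Each $x\in S$ is therefore a sum $y+z$, with $y$ in the ball and $z$ in the cone, both with nonnegative coordinates. In particular $|z|\le|x|$. For $|x|\le\delta/\Lambda$ we get
$$-p_u\cdot x\ge\Lambda(|y|^2+|z|^2)\ge\tfrac\Lambda2|x|^2.$$
As $\Lambda$ is arbitrary, Taylor's formula gives i).

ii) By Dirichlet's approximation theorem, $|u-r|<b^{-2}$ for infinitely many rational $r\in[0,1]$. For these, (10) gives $-p_u\cdot x_r\le\frac2b|x_r|^2$, and ii) follows.

iii) The convex cone $S'(0)$ is generated by $e_1$ and the points $b^4x_r$, which together form a compact subset of the hyperplane $\{x:x\cdot e_1=1\}$. By (10), every $p_u$ satisfies the first order condition, and its only critical direction is $e_1$.

The set $R_{e_1}$ is $\sigma$-compact, and so is its projection on the variables $(p,H)$. Hence the set $F_m$ of those $u$ for which $(p_u,mI)$ fails is $F_\sigma$. By i), $F_m$ contains no rational number, so it is meagre. By Baire's theorem, some irrational $u$ lies outside all the sets $F_m$. ♦

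**Remark 3**

If $(p,H)$ satisfies (2), then for every $\lambda>0$ the point $0$ is a local maximizer of any objective with gradient $p$ and Hessian $H-\lambda I$. On the set of Theorem 8, no necessary test with fixed sets has this property for even one value of $\lambda$. Within this class of tests, the dependence on the gradient introduced in [4] cannot be removed.

Four is the least dimension in which this happens. For $n\le3$ and a unit tangent vector $d$, the boundary of the domain of $\kappa_S(\cdot,d)$ in $d^\perp$ lies in at most two rays. As a map into $[-\infty,+\infty]$, this sublinear function is continuous on the interior of its domain, on the exterior, and on each open ray. The set
$$\{(p,H):p\in d^\perp,\ \kappa_S(p,d)+d'Hd>0\}$$
is therefore $F_\sigma$. So (2) itself fits Definition 3, with $X_d$ a single point.
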